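# Graph Learning from Social Interactions under Arbitrarily Changing Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that run adaptive social learning publish their beliefs, and an observer may try to recover the hidden combination matrix from them. Existing guarantees give a mean-square deviation of order $\mu$, where $1/\mu$ measures the observer's memory. They keep the true hypothesis fixed and postulate a separation principle. We prove that the order $\mu$ is attainable without either condition. The hypothesis may change at every instant, differ across agents, and react to past beliefs. The agents' adaptation parameter is arbitrary, and the likelihoods may be unknown. For $n$ agents with at most $s$ neighbors each, the deviation is $O(\mu ns\log(en/s))$. For each fixed adaptation parameter this order is optimal, even for an observer who knows the likelihoods and a constant true hypothesis. The main tool is a score function that has mean zero under every hypothesis and still responds to errors in the graph.

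## I. Introduction

In social learning, networked agents decide among finitely many hypotheses by combining private data with the beliefs of their neighbors. The adaptive rule of Bordignon, Matta, and Sayed [1] discounts old data through a parameter $\delta\in(0,1)$, so that the network can follow a changing truth. This work concerns the inverse problem of recovering, from the public beliefs, the weights that the agents assign to each other.

Shumovskaia, Ntemos, Vlaski, and Sayed [2] proposed an online least-squares method with step-size $\mu$ and showed that its steady-state mean-square deviation (MSD) is $O(\mu)$. Their observer knows the KL divergences between the likelihoods. It also either knows the true hypothesis, or estimates it and lets $\delta\to0$. Shumovskaia, Kayaalp, Cemri, and Sayed [3] removed the need for the divergences by averaging over $M$ samples, and obtained an MSD of $O(\mu)+O(1/(\delta^3M^2))$. Agents with different constant hypotheses are considered in [4]. The analyses in [2], [3] postulate that the estimation error separates from the data. They also keep the hypothesis fixed, and examine changes only in simulations.

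A changing hypothesis is a real obstacle, because it acts as a hidden input that is correlated with the past beliefs. The sharp results on linear system identification, whether offline [5], streaming [6], or sparse [7], need noise that is centered given the past. The method in [8] tolerates biased noise but relies on observed random inputs. Regime-switching methods [9] need a model for the switches. Set-membership methods [10], [11] use only the support of the noise, and their rates depend on how much mass lies near its boundary.

We show that no assumption on the evolution of the hypothesis is needed. Theorem 1 gives an online recursion for an observer who knows the likelihoods. Theorem 2, our main result, removes that knowledge. From the last $N=1/\mu$ transitions, with $N$ large enough, it achieves

$$
\mathrm{MSD}\le \frac{C\mu\, n}{(1-\delta)^2}\min\Big\{\frac{s\log(en/s)}{\delta^2},\; n\log\frac2\delta\Big\},
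$$

uniformly over all hypothesis processes. Theorem 3 shows that the dependence on $\mu$, $n$, and $s$ cannot be improved.

Removing a latent variable by projecting away its conditional densities is the idea of functional differencing [12]. We also use Neyman orthogonality [13] to reduce the effect of estimated nuisance parameters, and our preliminary estimator is a smooth relative of set-membership estimation. What we add is that bounded likelihood ratios always yield a projected score that points toward the true graph, and that such a score can be built from the beliefs alone.

Section II states the model. Section III develops the algorithms and their guarantees, and Section IV applies them to agent influence. The longer proofs are in the appendices.

## II. Social Learning Model

There are $n$ agents and hypotheses $\Theta=\{\theta_0,\dots,\theta_m\}$, with $m\ge1$. Agent $k$ has likelihoods $L_k(\cdot|\theta)$ and receives a private observation $\zeta_{k,i}$ at time $i$. It updates its public belief $\psi_{k,i}$ and its private belief $\mu_{k,i}$ by

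$$
\psi_{k,i}(\theta)\propto L_k^\delta(\zeta_{k,i}|\theta)\,\mu_{k,i-1}^{1-\delta}(\theta),\qquad 
\mu_{k,i-1}(\theta)\propto\prod_\ell \psi_{\ell,i-1}(\theta)^{[A_i^\star]_{\ell k}}. \tag{1}
$$

The matrices $A_i^\star$ are deterministic and left-stochastic, so their columns $a^\star_{k,i}$ lie in the probability simplex $\Delta_n$. We write $\rho=1-\delta$.

**Assumption 1 (Positive initial beliefs).** The beliefs $\psi_{k,0}(\theta)$ are deterministic and positive.

**Assumption 2 (Arbitrary hypotheses).** The observations are adapted to a filtration $(\mathcal F_i)$. There are $\mathcal F_{i-1}$-measurable hypotheses $\vartheta_{k,i}\in\Theta$ such that, given $\mathcal F_{i-1}$, the $\zeta_{k,i}$ are independent over $k$ with laws $L_k(\cdot|\vartheta_{k,i})$.

The filtration may contain extra randomness. The assumption therefore covers deterministic sequences, Markov chains, and adversaries who see the past. The model of [2] is the case $\vartheta_{k,i}\equiv\theta^\star$.

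**Assumption 3 (Bounded likelihoods).** $|\log (L_k(\zeta|\theta)/L_k(\zeta|\theta'))|\le b$ for all $k,\zeta,\theta,\theta'$.

**Assumption 4 (Positive variances).** For some $\tau>0$, every agent $k$ satisfies, under every hypothesis,
$$\sum_{j=1}^m\operatorname{Var}\Big(\log \frac{L_k(\zeta|\theta_0)}{L_k(\zeta|\theta_j)}\Big)\ge\tau .$$

Assumption 3 is taken from [2]. Assumption 4 is the variance condition that [2] gives as sufficient for its second-moment assumption, and it corresponds to Assumption 2 of [3]. If it holds under one hypothesis, it holds under all of them with $\tau e^{-b}$ in place of $\tau$. We do not assume connectivity, identifiability of the hypothesis, or a separation principle.

## III. Inverse Modeling Problem

### A. Problem Statement

The observer knows $\delta$ and sees the public beliefs. It sees neither the observations nor the hypotheses, and it wishes to estimate $A_i^\star$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\Pi_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$.

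### B. Likelihood and Belief Ratios

As in [2], define the $n\times m$ matrices

$$
[\Lambda_i]_{kj}=\log\frac{\psi_{k,i}(\theta_0)}{\psi_{k,i}(\theta_j)},\qquad 
[\mathcal L_i]_{kj}=\log\frac{L_k(\zeta_{k,i}|\theta_0)}{L_k(\zeta_{k,i}|\theta_j)} .
$$

Taking logarithms in (1) gives $\Lambda_i=\rho A_i^{\star\mathsf T}\Lambda_{i-1}+\delta\mathcal L_i$. Hence $\|\Lambda_i\|_{\max}\le b+\rho^i\|\Lambda_0\|_{\max}$. After discarding a deterministic initial period and resetting the clock, we have $\|\Lambda_i\|_{\max}\le2b$ for all $i\geq 0$.

Let $y_{k,i},z_{k,i}\in\mathbb R^m$ be the transposed $k$-th rows of $\Lambda_i/\delta$ and $\mathcal L_i$, and put $X_i=\rho\Lambda_{i-1}/\delta$. Then

$$
y_{k,i}=X_i^{\mathsf T}a^\star_{k,i}+z_{k,i},\qquad \|X_i\|_{\max}\le D:=2\rho b/\delta. \tag{2}
$$

For $i\ge2$ let $W_i=\rho(\mathcal L_{i-1}-\mathbb E[\mathcal L_{i-1}|\mathcal F_{i-2}])$. By Assumptions 2 and 4,

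$$
X_i-W_i\text{ is }\mathcal F_{i-2}\text{-measurable},\qquad \mathbb E[W_iW_i^{\mathsf T}|\mathcal F_{i-2}]\succeq\rho^2\tau I. \tag{3}
$$

Fix an agent. Let $P_\theta$ be the law of its vector $z$ under $\theta$. For a probability vector $\pi$ on $\Theta$, let $P_\pi=\sum_\theta\pi_\theta P_\theta$, and let $\bar P$ be the uniform mixture. We write $Pf=\int f\,dP$. Define

$$
p(z)=\frac{(1,e^{-z_1},\dots,e^{-z_m})^{\mathsf T}}{1+\sum_je^{-z_j}},\qquad q(z)=p(z)\otimes p(z),
$$

with the entries of $p$ indexed by $\Theta$.

**Lemma 1 (Known density ratios).** For any likelihoods, $dP_\theta/d\bar P=(m+1)p_\theta$. Consequently, almost surely,

$$
\frac{dP_\theta}{dP_\pi}=\frac{p_\theta}{\pi^{\mathsf T}p}\in[e^{-b},e^b]. \tag{4}
$$

*Proof.* The ratio $L_k(\zeta|\theta)/\sum_{\theta'}L_k(\zeta|\theta')$ equals $p_\theta(z)$, so it depends on $\zeta$ only through $z$. The bounds follow from Assumption 3. ∎

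Let $G=\bar P[pp^{\mathsf T}]$. Let $\kappa>0$ be a lower bound, over all agents, on the *nonzero* eigenvalues of $G$ and of $\bar P[qq^{\mathsf T}]$. Such a number always exists, and both matrices may be singular.

*Remark 1 (Least squares is biased).* Take $m=1$, and suppose that for every agent $z$ has mean $c>0$ under $\theta_0$ and mean $-c$ under $\theta_1$. Fix $v\neq0$ with $\mathbb 1^{\mathsf T}v=0$ and $\|v\|_1\le c/D$. At time $i$, give all agents the hypothesis $\theta_0$ with probability $(1+X_i^{\mathsf T}v/c)/2$, and $\theta_1$ otherwise. Given the past beliefs, $\Lambda_i/\delta$ then has mean $(A_i^\star+v\mathbb 1^{\mathsf T})^{\mathsf T}X_i$. The quadratic risk, with or without a fitted offset, is thus minimized at the wrong matrix.

### C. Algorithm Development

We first suppose that the likelihoods are known. Set $\lambda=e^b(1+2\sqrt m/\kappa)$. For $|z_j|\le b$ define

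$$
g_j(z)=\frac{e^{\lambda z_j}}{\bar Pe^{\lambda z_j}}-\frac{e^{-\lambda z_j}}{\bar Pe^{-\lambda z_j}},
$$

and extend $g_j$ to $|z_j|>b$ by its tangent lines. The agent's *score* is the map $\varphi:\mathbb R^m\to\mathbb R^m$ given by

$$
\varphi(z)=g(z)-\bar P[gp^{\mathsf T}]\,G^\dagger p(z), \tag{5}
$$

where $\dagger$ denotes the pseudo-inverse.

**Lemma 2 (Hypothesis-blind score).** For all $\theta\in\Theta$ and $u\in\mathbb R^m$,

$$
P_\theta\varphi=0,\qquad u^{\mathsf T}P_\theta[\varphi(\cdot+u)]\ge\|u\|^2 .
$$

Moreover, $\|\varphi(z+u)\|^2\le K(1+\|u\|^2)$ for $z\in[-b,b]^m$, where $K\ge1$ depends only on $b,m,\kappa$.

*Proof.* See Appendix A. ∎

**Algorithm 1 (Known likelihoods).** Start from any left-stochastic $A_0,A_1$. For $i\ge2$, update each column using the score $\varphi_k$ of its agent:

$$
a_{k,i}=\Pi_{\Delta_n}\big(a_{k,i-2}+\mu X_i\,\varphi_k(y_{k,i}-X_i^{\mathsf T}a_{k,i-2})\big).
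$$

The lag of two ensures that $X_i$ contains noise that the updated estimate has not yet seen. This replaces the separation principle.

**Theorem 1 (Steady-state and tracking performance).** Let Assumptions 1–4 hold, and suppose $\|A_i^\star-A_{i-1}^\star\|_{\rm F}\le\sigma$ for all $i$. Put $\nu=\rho^2\tau/2$ and $\gamma=Kmn^2D^2$. For $0<\mu\le n/\gamma$ and all $i$,

$$
\mathbb E\|A_i-A_i^\star\|_{\rm F}^2\le 2n(1-\mu\nu)^{\lfloor i/2\rfloor}+\frac{\mu\gamma}{\nu}+\frac{4\sigma^2}{\mu^2\nu^2}.
$$

*Proof.* See Appendix B. ∎

For a fixed graph, the MSD therefore falls exponentially fast to $O(\mu)$, for every $\delta$ and every hypothesis process.

### D. Unknown Likelihoods

The score (5) uses more knowledge of the likelihoods than the divergences used in [2]. We now remove this knowledge altogether. Lemma 1 makes this possible: once the mixture weights have been fitted, an average over the data can be reweighted into an expectation under any hypothesis.

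Fix an agent $k$ and a window of $N$ consecutive times $i\ge2$. Write $\langle\cdot\rangle$ for the average over the window. For a candidate column $a$, let $r_i=y_{k,i}-X_i^{\mathsf T}a$ be the residuals. Inside $\langle\cdot\rangle$ we omit the time index, and a subscript $j$ denotes a coordinate. Define the features

$$
\Phi_\pi(z)=\frac{q(z)}{(\pi^{\mathsf T}p(z))^2}.
$$

Their span contains the ratios (4) and the derivatives of those ratios with respect to $\pi$.

**Algorithm 2 (Unknown likelihoods).** The inputs are the beliefs in the window, $\delta$, and a tuning constant $\lambda$. Set $\beta=\sqrt{\log N}$ and $R=\beta^{-1/2}$. Break ties by minimum norm.

1. *Localization.* Find a minimizer $a^\circ$ over $\Delta_n$ of the convex function
$$Q(a)=\sum_{j=1}^m\log\big(\langle e^{\beta r_j}\rangle\langle e^{-\beta r_j}\rangle\big).$$
Set $\mathcal K=\{a\in\Delta_n:\|a-a^\circ\|_1\le R\}$.

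2. *Empirical score.* For a given $a\in\mathcal K$, let $\hat\pi$ maximize the concave function $\langle\log\pi^{\mathsf T}p(r)\rangle$ over probability vectors. Put
$$\hat\Phi=\Phi_{\hat\pi},\qquad \hat M=\langle\hat\Phi(r)\hat\Phi(r)^{\mathsf T}\rangle,\qquad \hat g_j(z)=e^{\lambda z_j}/\langle e^{\lambda r_j}\rangle .$$
Obtain $\hat M^\ddagger$ from $\hat M$ by inverting the eigenvalues above $R$ and replacing the others by zero. Define
$$
\hat\varphi(z)=\hat g(z)-\langle\hat g(r)\hat\Phi(r)^{\mathsf T}\rangle\hat M^\ddagger\hat\Phi(z),\qquad F(a)=\big\langle(X-\langle X\rangle)\,\hat\varphi(r)\big\rangle .
$$

3. *Refinement.* Starting from $a^\circ$, repeat $a\leftarrow\Pi_{\mathcal K}(a+\eta F(a))$ with $\eta=1/(nN^2)$, for $nN^3$ steps. Output the last iterate $\hat a_k$.

Suppose that column $k$ equals a fixed vector $a^\star$ throughout the window, and that $a^\star$ has at most $s$ nonzero entries. Taking $s=n$ imposes no restriction. Set

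$$
d=\min\Big\{\frac{s\log(en/s)}{\delta^2},\;n\log\frac2\delta\Big\}.
$$

The next two results involve three constants:

- $\lambda_0$ depends only on $b,m,\kappa$.
- $C$ depends only on $\lambda,b,m,\kappa,\tau$.
- $N_0$ may depend in addition on $s$, $\delta$, and the matrix $G$ of agent $k$.

None of them depends on $n$ or on the hypothesis process.

**Lemma 3 (Empirical score properties).** Let Assumptions 1–4 hold, $\lambda\ge\lambda_0$, and $N\ge N_0\log^3(en)$. There are an event $\mathcal E$ of probability at least $1-N^{-2}$ and a random variable $Z$ with $\mathbb EZ^2\le Cd/N$ such that the following holds on $\mathcal E$. The set $\mathcal K$ contains $a^\star$, and every $a\in\mathcal K$ satisfies

$$
(a^\star-a)^{\mathsf T}F(a)\ge\frac{\rho^2\tau}4\|a^\star-a\|^2-CZ^2-\frac1N,\qquad \|F(a)\|^2\le nN. \tag{6}
$$

*Proof.* See Appendices C and D. ∎

**Theorem 2 (Performance with unknown likelihoods).** Let Assumptions 1–4 hold, $\lambda\ge\lambda_0$, and $N\ge N_0\log^3(en)$. For every hypothesis process,

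$$
\mathbb E\|\hat a_k-a^\star\|^2\le\frac{C}{(1-\delta)^2N}\min\Big\{\frac{s\log(en/s)}{\delta^2},\;n\log\frac2\delta\Big\}. \tag{7}
$$

*Proof.* Work on $\mathcal E$ and put $v=a^\star-a$. Since $a^\star\in\mathcal K$, projection does not increase the distance to $a^\star$. By (6), one refinement step turns $\|v\|^2$ into at most
$$(1-\eta\rho^2\tau/2)\|v\|^2+\eta(2CZ^2+3/N).$$
The initial squared error is at most 2. The final one is therefore at most
$$2e^{-\rho^2\tau N/2}+\frac{2}{\rho^2\tau}\Big(2CZ^2+\frac3N\Big).$$
Outside $\mathcal E$ the squared error is at most 2. Taking expectations and using $d\ge\log 2$ proves (7), after enlarging $C$ and $N_0$. ∎

Run Algorithm 2 for every agent on a sliding window of length $N=1/\mu$. Summing (7) over the columns gives the MSD bound in the introduction. Any change of the graph is forgotten once it leaves the window.

### E. Optimality

**Theorem 3 (Lower bound).** There are an absolute constant $c>0$ and a fixed likelihood model with two hypotheses, satisfying Assumptions 3 and 4, with the following property. Let all agents use this model, start from uniform beliefs, and have the constant hypothesis $\theta_0$. If $n\ge8$, $4\le s\le n$, and $\rho^2N\ge s^2\log(en/s)$, then every estimator $\hat A$ based on $\Lambda_0,\dots,\Lambda_{N+1}$ satisfies

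$$
\sup_{A^\star}\mathbb E\|\hat A-A^\star\|_{\rm F}^2\ge c\,\frac{ns\log(en/s)}{(1-\delta)^2N}.
$$

The supremum is over constant, strongly connected, left-stochastic matrices with positive diagonal and at most $s$ nonzero entries per column.

*Proof.* See Appendix E. ∎

For fixed $\delta$, unknown likelihoods and an adversarial hypothesis together thus cost only a constant factor in the minimax rate. For $s=n$, Theorem 2 is also within a factor $\log(2/\delta)$ of the optimal dependence on $\delta$.

*Remark 2 (Comparison at equal memory).* In the notation of [2], the bound there is $\mu\gamma/(2\nu)$ to first order, with time constant $N=1/(2\mu\nu)$. It therefore equals $\gamma/(4\nu^2N)$. On the networks of Appendix E, the limit of $\mathbb E\Lambda_i\Lambda_i^{\mathsf T}$ has an eigenvalue at least $c_0^2n$, coming from the mean $c_0\mathbb 1$. It also has an eigenvalue at most $4\delta^2/3$, coming from the difference of two sources. The bound of [2] is then at least of order $n^2/(\delta^2\rho^2N)$. Theorem 2 replaces $n^2$ by $ns\log(en/s)$, or alternatively $\delta^{-2}$ by $\log(2/\delta)$.

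## IV. Agent Influence and Explainability

For a fixed graph, the influence of agent $\ell$ on agent $k$ along paths of length at most $T$ is measured in [2] by
$$\eta_T(\ell,k)=m\delta\sum_{t=0}^T\rho^t[(A^\star)^t]_{\ell k}.$$
Let $\hat\eta_T$ be the same expression evaluated at a left-stochastic estimate $\hat A$.

**Proposition 1 (Influence error).** If every column of $A^\star$ has at most $s$ nonzero entries, then for all $T$ and $k$,

$$
\mathbb E\sum_\ell|\hat\eta_T(\ell,k)-\eta_T(\ell,k)|\le\frac{2m\rho\sqrt s}{\delta}\max_{k'}\big(\mathbb E\|\hat a_{k'}-a^\star_{k'}\|^2\big)^{1/2}.
$$

*Proof.* Let $a,a^\star\in\Delta_n$, with $a^\star$ having at most $s$ nonzero entries. The entries of $a^\star-a$ sum to zero, and at most $s$ of them are positive. Hence

$$
\|a^\star-a\|_1\le2\sqrt s\,\|a^\star-a\|. \tag{8}
$$

Write $\hat A^t-(A^\star)^t=\sum_{j<t}\hat A^{t-1-j}(\hat A-A^\star)(A^\star)^j$. The matrix $\hat A$ does not increase $\ell_1$ norms, and $(A^\star)^je_k$ is a deterministic probability vector. So column $k$ of this difference has expected $\ell_1$ norm at most $t\max_{k'}\mathbb E\|\hat a_{k'}-a^\star_{k'}\|_1$. Now use (8) and $\sum_tt\rho^t=\rho/\delta^2$. ∎

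By Theorem 2, the influences are recovered with error $O(\sqrt\mu)$, even when the hypothesis changes too quickly for the agents themselves to follow.

## V. Conclusions

The combination matrix of an adaptive social learning network can be estimated with MSD $O(\mu)$ however the hypothesis evolves, and without knowing the likelihoods. The rate is minimax optimal in the memory, the network size, and the degree.

The guarantees concern the two algorithms above, not the recursion of [2]. Algorithm 2 uses polynomially many convex programs and matrix operations, but it is much more expensive than that recursion. It needs a sufficiently large tuning constant, and the threshold $N_0$ from our proof is large. We have not determined the optimal dependence on $\delta$.

## Appendix A: Proof of Lemma 2

Each coordinate of $\varphi$ is the residual of an orthogonal projection in $L^2(\bar P)$ onto the entries of $p$. By Lemma 1, $P_\theta\varphi=(m+1)\bar P[p_\theta\varphi]=0$.

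View $g_j$ as a function of one variable, and let $[t]$ denote $t$ clipped to $[-b,b]$. Then

$$
g_j'(t)=\lambda\frac{e^{\lambda[t]}}{\bar Pe^{\lambda z_j}}+\lambda\frac{e^{-\lambda[t]}}{\bar Pe^{-\lambda z_j}}.
$$

If $t\ge0$, then $[z_j+t]\ge z_j$, so the first term and (4) give $P_\theta g_j'(z_j+t)\ge\lambda e^{-b}$. If $t\le0$, the second term gives the same bound. Integrating,

$$
u^{\mathsf T}P_\theta[g(\cdot+u)-g]\ge\lambda e^{-b}\|u\|^2.
$$

The map $p$ is 1-Lipschitz, $\|p\|\le1$, and $\bar P|g_j|\le2$. The correction term in (5) is therefore Lipschitz with constant $2\sqrt m/\kappa=\lambda e^{-b}-1$. This proves the second claim.

Finally, $|g_j|\le e^{2\lambda b}$ on $[-b,b]$ and $|g_j'|\le2\lambda e^{2\lambda b}$ everywhere. This gives the constant $K$. ∎

## Appendix B: Proof of Theorem 1

Fix $k$, and put $v=a^\star_{k,i}-a_{k,i-2}$ and $u=X_i^{\mathsf T}v$. By (2), the score is evaluated at $z_{k,i}+u$. Lemma 2 and $\|X_i\|_{\rm F}^2\le nmD^2$ give

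$$
\begin{aligned}
\mathbb E\big[\|a^\star_{k,i}-a_{k,i}\|^2\,\big|\,\mathcal F_{i-1}\big]&\le\|v\|^2-2\mu\|u\|^2+\frac{\mu^2\gamma}n(1+\|u\|^2)\\
&\le\|v\|^2-\mu\|u\|^2+\frac{\mu^2\gamma}n .
\end{aligned}
$$

The vector $v$ is $\mathcal F_{i-2}$-measurable, so (3) gives $\mathbb E\|u\|^2\ge2\nu\,\mathbb E\|v\|^2$. Also $2\mu\nu\le1$, because $\tau\le mb^2$. Let $e_i=\mathbb E\|A_i-A_i^\star\|_{\rm F}^2$. Summing over $k$ and applying Young's inequality,

$$
\begin{aligned}
e_i&\le(1-2\mu\nu)\Big[(1+\mu\nu)e_{i-2}+\Big(1+\frac1{\mu\nu}\Big)4\sigma^2\Big]+\mu^2\gamma\\
&\le(1-\mu\nu)e_{i-2}+\frac{4\sigma^2}{\mu\nu}+\mu^2\gamma .
\end{aligned}
$$

Iterating from $e_0,e_1\le2n$ completes the proof. ∎

## Appendix C: Proof of Lemma 3, Deviations and Localization

We drop the index $k$. In this appendix and the next, $C$ may change from line to line, with the dependence stated in Section III-D. Constants hidden in $O(\cdot)$ may depend on the same quantities as $N_0$, and so not on $n$. We enlarge $N_0$ whenever needed.

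For $a\in\Delta_n$ put

$$
v=a^\star-a,\quad u_i=X_i^{\mathsf T}v,\quad \bar u=\langle u\rangle,\quad \tilde u_i=u_i-\bar u,\quad S^2=\langle\|\tilde u\|^2\rangle .
$$

Then $r_i=z_i+u_i$ and $\|u_i\|_\infty\le D\|v\|_1$.

**1) A bound for all smooth functions.** Write $\mathcal D_if=f(z_i)-P_{\vartheta_i}f$. Let $\|f\|_*$ be the largest absolute value, on $[-b,b]^m$, of the partial derivatives of $f$ of order at most $m$. Applying the fundamental theorem of calculus in each coordinate gives

$$
f(z)=\sum_{J\subseteq\{1,\dots,m\}}\int_{[-b,b]^J}\partial_Jf(t,-b\mathbb 1_{J^c})\,\chi_{J,t}(z)\,dt, \tag{9}
$$

where $\chi_{J,t}$ is the indicator of $\{z_j\ge t_j\text{ for all }j\in J\}$. For a bounded predictable scalar sequence $x_i$, it follows that

$$
|\langle x\,\mathcal Df\rangle|\le\|f\|_*\,\Xi(x),\qquad \Xi(x):=\sum_J\int|\langle x\,\mathcal D\chi_{J,t}\rangle|\,dt. \tag{10}
$$

This holds pathwise for all smooth $f$, including functions that depend on the data. By Azuma's inequality and the triangle inequality, $\Xi(x)$ has sub-Gaussian norm at most $C\|x\|_\infty/\sqrt N$.

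**2) The good event.** There are at most $(nm)^t$ monomials of degree $t$ in the entries of $X_i$. Since $N\ge N_0\log^3(en)$, we have $\sum_{t\ge0}2(nm)^te^{-(t+1)^2N^{1/3}/C}\le N^{-2}/2$. Outside an event of this probability,

$$
\Xi(x)\le(t+1)D^tN^{-1/3}\quad\text{for every monomial }x\text{ of every degree }t\ge0. \tag{11}
$$

Next put $Y_i=X_i-W_i$. Expanding the empirical variance and dropping that of $Y^{\mathsf T}v$ gives

$$
S^2\ge\langle\|W^{\mathsf T}v\|^2\rangle-\|\langle W\rangle^{\mathsf T}v\|^2+2v^{\mathsf T}\big(\langle YW^{\mathsf T}\rangle-\langle Y\rangle\langle W\rangle^{\mathsf T}\big)v .
$$

The entries of $W_i$, of $Y_iW_i^{\mathsf T}$, and of $W_iW_i^{\mathsf T}-\mathbb E[W_iW_i^{\mathsf T}|\mathcal F_{i-2}]$ are martingale differences of size $O(1)$. Outside an event of probability $N^{-2}/2$, all their averages are $O(N^{-1/3})$. Then (3) and (8) give, for all $a\in\Delta_n$,

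$$
S^2\ge\rho^2\tau\|v\|^2-O(N^{-1/3})\|v\|_1^2\ge\tfrac12\rho^2\tau\|v\|^2. \tag{12}
$$

Let $\mathcal E$ be the event on which (11) and (12) hold. On it, $S=O(\|v\|_1)$ and $\|v\|_1=O(S)$.

**3) The noise level.** We construct $Z$ with $\mathbb EZ^2\le Cd/N$ such that, for all $a\in\Delta_n$ and all smooth $\mathbb R^m$-valued $f$,

$$
|\langle\tilde u^{\mathsf T}\mathcal Df\rangle|\le\|f\|_*(S+\rho\|v\|)Z,\qquad \Xi(1)\le Z. \tag{13}
$$

Since $\mathbb E\,\Xi(1)^2\le C/N$, the second condition can be met by adding $\Xi(1)$. For the first, we give one construction for each term in $d$ and use the better one.

*Sparse bound.* Put $\xi_\ell=\sum_j(\Xi(X_{\ell j})+D\,\Xi(1))$. By (10), the left side of (13) is at most $\|f\|_*\sum_\ell|v_\ell|\xi_\ell$. Let $U^2$ be the sum of the $s$ largest $\xi_\ell^2$. The remaining $\xi_\ell$ are at most $U/\sqrt s$, so (8) gives $\sum_\ell|v_\ell|\xi_\ell\le3\|v\|U$.

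With $K_1=CD/\sqrt N$ we have $\mathbb Ee^{\xi_\ell^2/K_1^2}\le2$. Jensen's inequality then gives $\exp(\mathbb EU^2/(sK_1^2))\le2n/s$. Thus $Z=3U/\rho$ works, and $\mathbb EZ^2\le Cs\log(en/s)/(\delta^2N)$.

*General bound.* We use the following case of [14, Theorem 1]. If $x_i$ are predictable vectors, $e_i$ are martingale differences with $|e_i|\le1$, and $V=I+\langle xx^{\mathsf T}\rangle$, then for $h>0$,

$$
\mathbb P\big(N\|V^{-1/2}\langle xe\rangle\|^2>\log\det V+2h\big)\le e^{-h}. \tag{14}
$$

For each $j$, let $x_i^{(j)}\in\mathbb R^{n+1}$ consist of the number $\sqrt nD/\rho$ followed by column $j$ of $X_i/\rho$. Let $V_j$ be the corresponding matrix. Bounding its trace gives $\log\det V_j\le(n+1)\log(1+8b^2/\delta^2)$.

Coordinate $j$ of $\tilde u_i$ equals $c_j^{\mathsf T}x_i^{(j)}$, where $c_j=\rho(-\bar u_j/(\sqrt nD),\,v)$. Since $|\bar u_j|\le\sqrt nD\|v\|$, we have $c_j^{\mathsf T}V_jc_j\le S^2+2\rho^2\|v\|^2$. By (9) and the Cauchy–Schwarz inequality, we may take

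$$
Z=\sqrt2\sum_{j,J}\int\big\|V_j^{-1/2}\langle x^{(j)}\mathcal D\chi_{J,t}\rangle\big\|\,dt .
$$

Minkowski's inequality and (14) give $\mathbb EZ^2\le Cn\log(2/\delta)/N$.

**4) Localization.** Work on $\mathcal E$. Expand $e^{\pm\beta u_j}$ in a power series, and use (10), (11), and $\|v\|_1\le2$. Uniformly in $a$,

$$
|\langle e^{\pm\beta u_j}\mathcal De^{\pm\beta z_j}\rangle|\le\beta^me^{\beta b}N^{-1/3}\sum_{t\ge0}\frac{(t+1)(2\beta D)^t}{t!}=e^{O(\beta)}N^{-1/3}.
$$

On the other hand, $\langle e^{\pm\beta u_j}P_\vartheta e^{\pm\beta z_j}\rangle\ge e^{-O(\beta)}$. Since $\beta=\sqrt{\log N}$, the first quantity is at most half of the second. By (4), $\langle e^{\pm\beta r_j}\rangle$ is then within a factor $2e^b$ of $\langle e^{\pm\beta u_j}\rangle\bar Pe^{\pm\beta z_j}$.

At $a^\star$ we have $u=0$. The inequality $Q(a^\circ)\le Q(a^\star)$ therefore implies, at $a=a^\circ$,

$$
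\prod_j\langle e^{\beta u_j}\rangle\langle e^{-\beta u_j}\rangle\le(2e^b)^{4m}.
$$

The $j$-th factor equals $N^{-2}\sum_{i,i'}\cosh\beta(u_{ij}-u_{i'j})$, which is at least $1+\beta^2\langle\tilde u_j^2\rangle$. Hence $S\le C/\beta$, and $\|a^\star-a^\circ\|_1=O(1/\beta)\le R$. This proves that $a^\star\in\mathcal K$.

## Appendix D: Proof of Lemma 3, Inequality (6)

Work on $\mathcal E$, fix $a\in\mathcal K$, and put $\epsilon=\|v\|_1+N^{-1/3}$. Then $\epsilon\le3R$, which tends to zero as $N$ grows. All arguments of functions below lie in $[-b-1,b+1]^m$. On this box $\pi^{\mathsf T}p$ is bounded away from zero, uniformly in $\pi$.

Let $\bar\pi$ be the empirical distribution of the hypotheses in the window. By (10) and (11), every $f$ whose derivatives up to order $m$ are $O(1)$ satisfies

$$
\langle f(r)\rangle=P_{\bar\pi}f+O(\epsilon). \tag{15}
$$

**1) The mixture weights.** Hoffman's theorem [15] bounds the distance to a nonempty polyhedron by the constraint violation, times a constant that depends only on the constraint matrix. Apply it to the set of probability vectors $\pi$ with $G^{1/2}\pi=G^{1/2}\bar\pi$. We obtain such a $\pi$ for which $\omega=\pi-\hat\pi$ satisfies $\|\omega\|^2=O(\omega^{\mathsf T}G\omega)$. Note that $P_\pi=P_{\bar\pi}=\langle P_\vartheta\rangle$.

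Optimality of $\hat\pi$ gives $\langle\omega^{\mathsf T}p(r)/\hat\pi^{\mathsf T}p(r)\rangle\le0$. Using $\bar P[\omega^{\mathsf T}p]=0$ and (15),

$$
\omega^{\mathsf T}G\omega\le(m+1)\bar P\Big[\frac{(\omega^{\mathsf T}p)^2}{\hat\pi^{\mathsf T}p}\Big]=P_\pi\Big[\frac{\omega^{\mathsf T}p}{\hat\pi^{\mathsf T}p}\Big]\le O(\epsilon)\|\omega\| .
$$

Therefore $\hat\pi=\pi+O(\epsilon)$.

**2) The limiting score.** In this appendix define

$$
g_j(z)=\frac{e^{\lambda z_j}}{P_\pi e^{\lambda z_j}},\quad M=P_\pi[\Phi_\pi\Phi_\pi^{\mathsf T}],\quad B=P_\pi[g\Phi_\pi^{\mathsf T}]M^\dagger,\quad \varphi=g-B\Phi_\pi .
$$

We have $M=(m+1)\bar P[qq^{\mathsf T}/(\pi^{\mathsf T}p)^3]$. So $M$ has the same range $\mathcal V$ as $\bar P[qq^{\mathsf T}]$, and its nonzero eigenvalues are at least $\kappa$. Each $g_j$ is a probability density with respect to $P_\pi$. It follows that

$$
\|B\|\le C_0,\qquad P_\theta\|\varphi\|\le C_0\quad\text{for all }\theta. \tag{16}
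$$

Here and below, $C_0$ denotes constants that depend only on $b,m,\kappa$. In particular, they do not depend on $\lambda$.

By (15), $\hat M=M+O(\epsilon)$. Almost surely $q(z_i)\in\mathcal V$, so $c^{\mathsf T}\hat\Phi(r_i)=O(\epsilon)\|c\|$ whenever $c\perp\mathcal V$. By the Courant–Fischer theorem, $\hat M$ has $\dim\mathcal V$ eigenvalues of size at least $\kappa/2$, and its other eigenvalues are $O(\epsilon^2)$. The threshold $R$ separates the two groups.

Let $\hat\Pi$ be the projector onto the retained eigenspace. Integrating the resolvent around the first group of eigenvalues gives $\hat\Pi=\Pi_{\mathcal V}+O(\epsilon)$ and $\hat M^\ddagger=M^\dagger+O(\epsilon)$. Together with (15), this shows that

$$
\hat\varphi=\varphi+O(\epsilon),\quad\text{together with all derivatives up to order }m+2. \tag{17}
$$

In particular $\|F(a)\|^2=O(n)\le nN$, which is the second part of (6).

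By construction, $\hat\Pi\langle\hat\Phi(r)\hat\varphi(r)^{\mathsf T}\rangle=0$. The discarded eigenvalues are $O(\epsilon^2)$, so the Cauchy–Schwarz inequality gives, for every vector $c$,

$$
\big\|\langle c^{\mathsf T}\hat\Phi(r)\,\hat\varphi(r)\rangle\big\|\le O(\epsilon)\|(I-\hat\Pi)c\|\le O(\epsilon)\operatorname{dist}(c,\mathcal V)+O(\epsilon^2)\|c\|. \tag{18}
$$

**3) Removing the hypotheses.** For $j=1,\dots,m$, let $\gamma_j\in\mathbb R^{m+1}$ have entries $\langle\tilde u_j\mathbb 1\{\vartheta=\theta\}\rangle$, $\theta\in\Theta$. Define

$$
\Gamma_j=\Pi_{\mathcal V}(\gamma_j\otimes\pi),\qquad w_j(z)=\Gamma_j^{\mathsf T}\Phi_\pi(z).
$$

Since $\|\Gamma_j\|\le\|\gamma_j\|\le S$, the function $w$ and its derivatives up to order $m+2$ are bounded by $C_0S$. On the support of $\bar P$ we have $w_j=\gamma_j^{\mathsf T}p/\pi^{\mathsf T}p$. By (4), every bounded scalar $f$ satisfies $P_\pi[w_jf]=\langle\tilde u_jP_\vartheta f\rangle$. Equivalently,

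$$
\big\langle P_\vartheta[(\tilde u_j-w_j)f]\big\rangle=0. \tag{19}
$$

In such expressions $P_{\vartheta_i}$ integrates only the argument $z$, with $\tilde u_i$ held fixed. Identity (19) is algebraic, so it holds for every realized sequence of hypotheses.

We next show that

$$
\langle w(r-\bar u)^{\mathsf T}\hat\varphi(r)\rangle=O(\epsilon^2S). \tag{20}
$$

Let $E=\operatorname{diag}(1,e^{\bar u_1},\dots,e^{\bar u_m})$ and $\omega'=E\pi-\hat\pi=O(\epsilon)$. The vector $p(r-\bar u)$ is proportional to $Ep(r)$. Hence

$$
w_j(r_i-\bar u)=\big[((E\otimes E)\Gamma_j)^{\mathsf T}\hat\Phi(r_i)\big]\Big(1+\frac{\omega'^{\mathsf T}p(r_i)}{\hat\pi^{\mathsf T}p(r_i)}\Big)^{-2}.
$$

The square bracket equals $w_j(z_i)+O(\epsilon S)$, which in turn equals $\gamma_j^{\mathsf T}p(r_i)/\hat\pi^{\mathsf T}p(r_i)+O(\epsilon S)$. Expanding the last factor to first order gives

$$
w_j(r_i-\bar u)=\big((E\otimes E)\Gamma_j-2\gamma_j\otimes\omega'\big)^{\mathsf T}\hat\Phi(r_i)+O(\epsilon^2S).
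$$

The coefficient vector has norm $O(S)$ and lies within $O(\epsilon S)$ of $\mathcal V$. So (20) follows from (18).

**4) Expansion.** Put $f=\hat\varphi(\cdot+\bar u)$. Since $r_i-\bar u=z_i+\tilde u_i$, equation (20) gives

$$
v^{\mathsf T}F(a)=\big\langle(\tilde u-w(z+\tilde u))^{\mathsf T}f(z+\tilde u)\big\rangle+O(\epsilon^2S).
$$

Apply Taylor's theorem in $\tilde u_i=O(\epsilon)$, with primes denoting Jacobians. We get $v^{\mathsf T}F(a)=T_1+T_2+O(\epsilon^2S)$, where

$$
\begin{aligned}
T_1&=\big\langle(\tilde u-w(z))^{\mathsf T}f(z)\big\rangle,\\
T_2&=\big\langle(\tilde u-w(z))^{\mathsf T}f'(z)\tilde u-f(z)^{\mathsf T}w'(z)\tilde u\big\rangle .
\end{aligned}
$$

By (19), $T_1=\langle\tilde u^{\mathsf T}\mathcal Df\rangle-\langle\mathcal D(w^{\mathsf T}f)\rangle$. By (17), $\|f\|_*\le C$ and $\|w^{\mathsf T}f\|_*\le CS$. Thus (10), (12), and (13) give

$$
|T_1|\le CSZ. \tag{21}
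$$

In $T_2$, replacing $f$ by $\varphi$ costs $O(\epsilon S^2)$. The summands are then polynomials of degree at most two in the entries of $X_i$. Their coefficients are smooth functions of $z_i$ whose norms $\|\cdot\|_*$ sum to $O(\|v\|_1^2)$. By (10) and (11), replacing evaluation at $z_i$ by integration against $P_{\vartheta_i}$ costs $O(N^{-1/3}\|v\|_1^2)$. Both errors are $O(\epsilon^2S)$.

Now $\varphi'=\lambda\operatorname{diag}(g)-B\Phi_\pi'$. By (16) and the bounds on $w$, all terms other than the one containing $\lambda\operatorname{diag}(g)$ total at most $C_0S^2$ in absolute value. The remaining term is

$$
\begin{aligned}
\lambda\sum_j\big\langle P_\vartheta[(\tilde u_j-w_j)\tilde u_jg_j]\big\rangle
&=\lambda\sum_j\big\langle P_\vartheta[(\tilde u_j-w_j)^2g_j]\big\rangle\\
&\ge\lambda e^{-b}\sum_jP_\pi\big[g_j\,(\langle\tilde u_j^2\rangle+w_j^2)\big]\\
&\ge\lambda e^{-b}S^2 .
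\end{aligned}
$$

The equality is (19) applied to $w_jg_j$. The first inequality uses (4) and $\langle\tilde u\rangle=0$. The second uses $P_\pi g_j=1$.

Set $\lambda_0=e^b(C_0+1)$. For $\lambda\ge\lambda_0$, these estimates and (21) give

$$
v^{\mathsf T}F(a)\ge S^2-CSZ-O(\epsilon^2S).
$$

Finally, $\epsilon^2S\le2\|v\|_1^2S+2N^{-2/3}S=O(R)S^2+2N^{-2/3}S$. By Young's inequality,

$$
v^{\mathsf T}F(a)\ge\tfrac12S^2-CZ^2-O(N^{-4/3}).
$$

Combined with (12), this proves (6). ∎

## Appendix E: Proof of Theorem 3

We use Fano's method, as is standard for sparse regression [16]. Shifts of a compactly supported density have infinite KL divergence from each other, so we compare them with a smoothed reference law. Here $C$ denotes absolute constants.

**1) Likelihoods.** Let $f(\zeta)=\cos^2(\pi\zeta/2)$ on $[-1,1]$, and $f=0$ elsewhere. Take $L_k(\zeta|\theta_0)=f(\zeta)$ and $L_k(\zeta|\theta_1)=f(\zeta)e^{-\zeta-c_0}$, where $c_0\in(0,1)$ normalizes the second density. Then $z=\zeta+c_0$, and Assumptions 3 and 4 hold with absolute constants.

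**2) Networks.** Call $\lfloor n/2\rfloor$ of the agents *sources*, and the other $n_r\ge n/2$ agents *receivers*. Each source puts weight $1/2$ on itself and $1/2$ on one fixed receiver. Arrange the receivers in a directed cycle, with $k^-$ the predecessor of $k$. Fix a map $k\mapsto k^+$ from the receivers onto the sources.

Let $t=\max\{1,\lfloor s/8\rfloor\}$, and choose $t$ disjoint blocks of sources, each of size $H=\lfloor\lfloor n/2\rfloor/t\rfloor$. Then $s/16\le t\le s-3$ and $H\ge\max\{4,n/(6s)\}$. The last bound implies $\log H\ge\frac14\log(en/s)$.

Put $h^2=c_1\log(en/s)/(\rho^2N)$ with $c_1\le1/16$, so that $th\le1/4$. Draw indices $I_{kj}$ independently, with $I_{kj}$ uniform on block $j$. Give receiver $k$ the column

$$
\tfrac12e_k+\tfrac18e_{k^-}+\big(\tfrac38-th\big)e_{k^+}+h\sum_{j=1}^te_{I_{kj}} .
$$

Every resulting matrix belongs to the class in the theorem.

**3) Information bound.** Fix one of these matrices as a reference. Let $v$ be the difference between a receiver's true column and its reference column. It is supported on the sources, its entries sum to zero, $\|v\|_1\le2th$, and $\|v\|^2\le2th^2$. Therefore $u_i=X_i^{\mathsf T}v$ satisfies

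$$
u_1=0,\qquad u_{i+1}=\frac\rho2u_i+\rho\sum_\ell v_\ell\zeta_{\ell,i}.
$$

The $\zeta_{\ell,i}$ are independent, centered, and bounded by one. With $\varepsilon=3\rho^2th^2<1/2$, it follows that

$$
|u_i|\le1,\qquad \mathbb Eu_i^2\le\varepsilon,\qquad \mathbb Eu_i^4\le3\varepsilon^2. \tag{22}
$$

Let $\mathbb Q$ be the law of the linear recursion for $\Lambda_i$ under the reference matrix, with the receivers' density $f$ replaced by $f_\varepsilon=(1-\varepsilon)f+\frac\varepsilon4\mathbb 1_{[-2,2]}$. Since $\sqrt f$ is $\pi/2$-Lipschitz,
$$|f(x-u)-f(x)|\le\pi|u|\sqrt{f(x)}+\pi^2u^2/4 .$$
On $[-2,2]$ we also have $|f-f_\varepsilon|\le\varepsilon$ and $f_\varepsilon\ge\max\{f/2,\varepsilon/4\}$. Hence, for $|u|\le1$,

$$
D_{KL}(f(\cdot-u)\,\|\,f_\varepsilon)\le\int_{-2}^2\frac{(f(x-u)-f_\varepsilon(x))^2}{f_\varepsilon(x)}\,dx\le C\Big(u^2+\frac{u^4}\varepsilon+\varepsilon\Big).
$$

By the chain rule and (22), the law of the data under each matrix has divergence at most $CNn_r\varepsilon$ from $\mathbb Q$. This also bounds the mutual information between the data and the whole family $(I_{kj})$. The $n_rt$ indices are independent, so the average information per index is at most $CN\rho^2h^2$. This is at most $\frac14\log H$ when $c_1$ is small enough.

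**4) Conclusion.** Decode $I_{kj}$ as the position of the largest entry of column $k$ of $\hat A$ within block $j$. By Fano's inequality and $H\ge4$, the average error probability is at least $1/4$. A decoding error forces a squared estimation error of at least $h^2/2$ in that block. The average MSD over the family is therefore at least

$$
\frac{n_rth^2}{8}\ge\frac{c_1}{256}\cdot\frac{ns\log(en/s)}{\rho^2N}.\qquad∎
$$
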